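# One Wall for Every Cluster: Minimax Learning with Partially Absorbing Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to choose the absorption rates of a partially absorbing random walk so that it yields an optimal learner on every graph. The rates are computed in nearly linear time, before any label is seen, and the slow modes of the walk give a linear label propagation rule. With one scalar parameter tuned, this rule is minimax optimal up to an absolute constant for bounded smooth labels, for every graph and every sample size. Moreover, when the labels are supported on an unknown cluster, the same rule matches, up to that constant, the best estimator that is told the cluster. Nothing is assumed about the rest of the graph, and the cluster need not be well connected. As a consequence, a set can be retrieved from a number of seeds governed only by its own spectrum. Small-set expansion also has a bicriteria approximation scheme whenever the target set, rather than the whole graph, has bounded threshold rank.

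## 1 Introduction

Graph-based learning rests on the cluster assumption: labels change slowly along edges, and a class is separated from the remaining data by a light boundary. Random walks are the usual way to exploit this, but they can fail. For instance, harmonic label propagation [25] degenerates into spikes at the labeled points when labels are scarce [20]. Wu, Li, So, Wright and Chang [24] asked for a random walk that provably realizes the cluster assumption. They introduced partially absorbing random walks (PARWs), in which every vertex has its own absorption rate, and proposed that high rates near the boundary of a cluster should act as a *wall* around it. Their choice of rates builds such a wall when boundary vertices have small degrees.

The guarantees obtained since then are mainly of two kinds. Statistical results give minimax rates on grids [22], on graphs with prescribed eigenvalue growth [16], and on random geometric graphs [12]. Combinatorial results allow an arbitrary surrounding graph, but require the cluster to be an expander [1, 15, 18]. Neither kind says where to put the wall in general. The ideal wall for a cluster absorbs everything outside it, and building it requires knowing the cluster. Can a single choice of rates, made in advance, be as useful as this knowledge for all clusters at once?

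In this paper, we prove that it can. We build a kernel from the slow modes of a PARW, and raise the rate at a vertex only as far as is needed to keep the kernel's diagonal entry there below one. We call such rates *balanced*. They exist on every graph and can be found in nearly linear time.

Our main theorem compares the resulting label propagation rule with all estimators, linear or not, that are told the cluster on which the labels live. The rule loses only an absolute constant factor, with no dependence on the graph, the cluster or the sample size. Clusters may overlap, be disconnected, or have soft boundaries. Taking the cluster to be the entire vertex set gives a semi-supervised learner that is minimax optimal on every graph.

Section 2 constructs the rates and discusses earlier work. Section 3 contains the main theorem and its consequences for retrieval and graph partitioning. Section 4 gives examples on which constant rates fail, and Section 5 concludes. The longer proofs are deferred to the appendix.

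## 2 Balanced Absorption Rates

Picture a label as a unit of flow injected at a vertex. If the flow meets a small pocket of the graph, part of it is caught there and piles up into a spike. Diffusing for longer flattens the spike, but it also washes out the true clusters. A wall offers another remedy: we drain the pocket and leave the rest of the flow alone. The difficulty is that a pocket also inflates the kernel on the clusters next to it, and these must not be drained.

### 2.1 PARWs with a Wall

Let $\mathcal G=(\mathcal V,W)$ be a connected undirected weighted graph with $n\ge2$ vertices, $m$ edges, degree matrix $D$ and Laplacian $L=D-W$. Write
$$\mathcal E(f)=f^\top Lf=\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2 .$$
Let $\mu$ be a probability distribution on $\mathcal V$ with smallest entry $\mu_{\min}>0$. Put $M=\mathrm{diag}(\mu)$ and $\|f\|_\mu^2=\sum_i\mu_if_i^2$. Fix a scale $\tau>0$ and a real number $N\ge1$, which stands for the sample size.

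A *wall* is a matrix $\Lambda=\mathrm{diag}(\lambda_i)$ with $\lambda_i\ge0$. By [24, Theorem 2.1], the PARW with regularizer $\Lambda+\tau M$ has absorption matrix $(L+\Lambda+\tau M)^{-1}(\Lambda+\tau M)$. Discarding the share absorbed by the wall leaves
$$Q=(L+\Lambda+\tau M)^{-1}\tau M .$$
This matrix is similar to $(I+H)^{-1}$, where $H=\tau^{-1}M^{-1/2}(L+\Lambda)M^{-1/2}\succeq0$. We keep the modes on which $Q$ exceeds $1/2$, using a smooth cutoff. Set
$$b=1+\log\frac N{\mu_{\min}},\qquad F(t)=\frac1{1+e^{b(t-1)}},$$
$$X=F(H),\qquad K=\frac1NM^{-1/2}XM^{-1/2}. \tag{1}$$
Given labels $y_j$ at vertices $s_j$, our prediction is
$$\hat f(i)=\sum_jK_{i,s_j}\,y_j. \tag{2}$$

**Definition.** The wall $\Lambda$ is *balanced* if $K_{ii}\le1$ for all $i$, and $K_{ii}\ge\frac12$ whenever $\lambda_i>0$.

Since $K\succeq0$, the first condition says that no label gets a weight of magnitude above one anywhere. The second says that the wall is raised only where this constraint is nearly tight.

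**Theorem 2.1.** *A balanced wall exists for every $\mathcal G,\mu,N$ and $\tau$.*

*Proof.* For $t\ge0$ we have $(t-2)F(t)\le(t-2)_+e^{-b(t-1)}\le e^{-b}$. Hence $HX\preceq2X+e^{-b}I$. Taking diagonal entries and using $e^{-b}\le\mu_i$, we get, for any wall,
$$(LK)_{ii}+\lambda_iK_{ii}\le\tau\mu_i\left(2K_{ii}+\frac1N\right). \tag{3}$$

Write $\lambda_i=\tau\mu_iv_i$ with $v\in[0,3]^n$, and put $\rho_i=\frac43K_{ii}$. Consider the function
$$J(v)=\frac4{3Nb}\,\mathrm{tr}\log\left(I+e^{b(I-H)}\right)+\sum_i\mu_iv_i . \tag{4}$$
It is smooth and convex, since $H$ is affine in $v$ and the trace of a convex function of a symmetric matrix is convex. Its partial derivatives are $\partial_iJ=\mu_i(1-\rho_i)$. Define the *imbalance*
$$u_i=(\rho_i-1)_+\mathbf 1[v_i<3]+(1-\rho_i)_+\mathbf 1[v_i>0].$$
It vanishes at a minimizer of $J$ over $[0,3]^n$.

We claim that the wall is balanced as soon as all $u_i\le\frac13$. If $v_i>0$, then $\rho_i\ge\frac23$, so $K_{ii}\ge\frac12$. Next let $i$ maximize $K_{ii}$, and suppose $K_{ii}>1$. Since $K\succeq0$, we have $K_{ij}\le K_{ii}$ for all $j$, so $(LK)_{ii}\ge0$. Now (3) gives $v_i<3$. Therefore $\rho_i\le\frac43$, that is $K_{ii}\le1$, a contradiction. $\square$

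### 2.2 Computing the Rates

Balance is required at every vertex, because an error that is small on average could destroy a small cluster. The next result shows that this can be achieved with polylogarithmically many PARW computations. Time is counted in arithmetic operations.

**Theorem 2.2.** *A randomized algorithm finds a balanced wall with probability at least $1-1/n$ in time $m\cdot\mathrm{polylog}(N/\mu_{\min})$. Given the wall and a vector $y$, it computes $Ky$ to Euclidean error $\delta\|y\|_2$, with high probability, in time $m\cdot\mathrm{polylog}(N/(\delta\mu_{\min}))$.*

These bounds do not depend on $\tau$, on the edge weights, or on any spectral gap.

### 2.3 Relations with Earlier Models and Guarantees

**Relations with PARWs and PageRank.** With $\Lambda=0$ and $\mu$ uniform, $Q$ is the absorption matrix for the regularizer $\alpha I$ recommended in [24]. Its small-$\alpha$ expansion gives $L^+$, which also underlies Poisson learning [5]. With $\Lambda=0$ and $\mu$ proportional to the degrees, $Q$ is personalized PageRank. We change two things: we add the wall, and we apply the cutoff (1). Section 4 shows that the cutoff alone is not enough.

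**Relations with Minimax Estimation.** For Gaussian observations, linear estimators are nearly optimal over one ellipsoid [21]. Bounded smooth functions form an intersection of $n+1$ ellipsoids or elliptic cylinders. For such intersections, Juditsky and Nemirovski [14] compute by semidefinite programming a linear estimator that is optimal up to a logarithmic factor. Their estimator is built from the constraint set, so it would need to know the cluster. Our quantity $\Gamma$ below and our use of a Gaussian prior follow this tradition. The new points are the absolute constant, the nearly linear running time, and above all that the estimator does not know the cluster.

**Relations with Cluster Recovery.** PageRank recovers a set whose inner spectral gap exceeds its conductance by a logarithmic factor [1]. Makarychev, Makarychev and Vijayaraghavan [18] find sparse cuts in graphs with a planted expander. They use the idea that the optimum of a global relaxation is also nearly optimal around a hidden set, and Lemma 3.2 is in that spirit. Kapralov and Kochetkova [15] test membership in an expander cluster in sublinear time, amid arbitrary noise, by suppressing vertices with large self-collision probability. This is the closest precedent for our balancing rule. Our results need no expansion inside the cluster.

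**Relations with Schrödinger Operators.** Potentials have been added to graph Laplacians to encode prior knowledge [9]. Choosing a potential that prescribes the diagonal of $F(H)$ is the basic construction of density functional theory [6, 19]. The convex function (4) is borrowed from there.

## 3 Learning with Balanced Rates

In this section, we show that a balanced wall is as useful as knowing the cluster. We first state the learning problem.

A *label model* assigns a distribution of real labels to each vertex $i$, with mean $f_i$. The learner receives $N$ independent pairs $(s_j,y_j)$, where $s_j\sim\mu$ and $y_j$ is drawn from the distribution at $s_j$. The *risk* of an estimate $\tilde f$ is $\mathbb E\|\tilde f-f\|_\mu^2$.

We describe a cluster by a nonzero *envelope* $\psi:\mathcal V\to[0,\infty)$. For a budget $B>0$ with $B\ge\mathcal E(\psi)$, let $\mathcal M(\psi,B)$ be the class of label models such that

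- every label at $i$ lies in $[-\psi_i,\psi_i]$, and
- $\mathcal E(f)\le B$.

If $\psi$ is the indicator $\chi_{\mathcal S}$ of a set, then the labels vanish outside $\mathcal S$, as in one-versus-rest classification. The condition $B\ge\mathcal E(\psi)$ then says that the budget covers the cut $w(\mathcal S,\bar{\mathcal S})$. A general $\psi$ allows the cluster to fade out gradually. The choice $\psi=\mathbf 1$ gives all bounded smooth labels, with any budget $B>0$.

Let $R^*(\psi,B)$ be the minimax risk over $\mathcal M(\psi,B)$. The infimum is over all estimators, which may know $\psi$ and $B$ and use unlimited computation. With $\Psi=\mathrm{diag}(\psi)$, define
$$\Gamma(\psi,B)=\max\Big\{\sum_i\mu_i\psi_i^2C_{ii}\ :\ 0\preceq C\preceq\tfrac1NM^{-1},\ \ C_{ii}\le1\ \forall i,\ \ \mathrm{tr}(L\Psi C\Psi)\le B\Big\}. \tag{5}$$

**Theorem 3.1.** *Fix any $\mathcal G$, $\mu$ and integer $N\ge1$.*

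*(a) Let $\Lambda$ be any balanced wall at scale $\tau$. For every pair $(\psi,B)$ as above with $\tau\le B/(4\Gamma(\psi,B))$, and every model in $\mathcal M(\psi,B)$, the rule (2) satisfies*
$$\mathbb E\|\hat f-f\|_\mu^2\le2\,\Gamma(\psi,B)+\frac{9B}{2\tau}. \tag{6}$$

*(b) For every pair $(\psi,B)$ as above, $R^*(\psi,B)\ge\Gamma(\psi,B)/300$.*

*In particular, at $\tau=B/(4\Gamma(\psi,B))$,*
$$\sup_{\mathcal M(\psi,B)}\mathbb E\|\hat f-f\|_\mu^2\le20\,\Gamma(\psi,B)\le6000\,R^*(\psi,B).$$

Theorem 3.1 determines the minimax risk on every graph up to a constant, and attains it with a linear rule. The rule depends on $(\psi,B)$ only through the number $\tau$, which plays the role of $\alpha$ in [24]. Rounding $\tau$ down to a power of two at most doubles the bound. So one wall per dyadic scale serves all clusters.

The reason is the following inequality, which bounds the amount of wall that can fall on any cluster.

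**Lemma 3.2.** *If $\Lambda$ is balanced, then for every $\psi\in\mathbb R^n$,*
$$\frac12\psi^\top\Lambda\psi+\mathrm{tr}(L\Psi K\Psi)\le\mathcal E(\psi)+\tau\sum_i\mu_i\psi_i^2\left(2K_{ii}+\frac1N\right). \tag{7}$$

The rest of the graph acts on the cluster only through the boundary term $\mathcal E(\psi)$. This is because $|K_{ij}|\le1$ holds everywhere, however irregular the graph is. The last term of (7) is controlled by (5), since a multiple of $K$ is itself feasible there.

### 3.1 Retrieval from Seeds

We now specialize to the retrieval task of [24]. For a nonempty set $\mathcal S\subsetneq\mathcal V$, let $\phi(\mathcal S)=w(\mathcal S,\bar{\mathcal S})/\mu(\mathcal S)$. Let $\theta_1(\mathcal S)\le\theta_2(\mathcal S)\le\cdots$ be the eigenvalues of the principal submatrix of $M^{-1/2}LM^{-1/2}$ on $\mathcal S$, with $\theta_j=\infty$ for $j>|\mathcal S|$. They are the decay rates of the walk with the ideal wall, which is absorbed as soon as it leaves $\mathcal S$. When $\mu$ is proportional to the degrees, $\phi$ and $\theta_j$ are the usual conductance $w(\mathcal S,\bar{\mathcal S})/d(\mathcal S)$ and Dirichlet eigenvalues, multiplied by a common factor.

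**Theorem 3.3.** *Let $r\ge0$ and $q\ge1$ be integers, and suppose*
$$\varepsilon\ge\frac rq+\frac{\phi(\mathcal S)}{\theta_{r+1}(\mathcal S)} ,\qquad\varepsilon>0.$$
*Take a balanced wall for $N=q/\mu(\mathcal S)$ and $\tau=\phi(\mathcal S)/(4\varepsilon)$. Draw $q$ independent seeds $s_j$ from $\mu$ conditioned on $\mathcal S$, and let $\hat f=\sum_jK_{\cdot,s_j}$. Then*
$$\mathbb E\|\hat f-\chi_{\mathcal S}\|_\mu^2\le20\varepsilon\mu(\mathcal S),\qquad\mathbb E\,\mu\big(\{\hat f\ge\tfrac12\}\triangle\mathcal S\big)\le80\varepsilon\mu(\mathcal S).$$

Thus the score is close to one inside $\mathcal S$ and close to zero outside, which is the shape sought in [24]. The number of seeds is set by the number of slow modes of $\mathcal S$ alone. Neither $n$ nor $|\mathcal S|$ appears. Trying all seeds gives an unsupervised statement.

**Corollary 3.4.** *Let $\mathcal G$ be unweighted and $\mu$ proportional to the degrees. Given $r\ge1$ and $\varepsilon\in(0,1)$, in randomized time $n^{O(r/\varepsilon^2)}$ one can produce a list of sets with the following property, with high probability. For every $\mathcal S$ with $\theta_{r+1}(\mathcal S)\ge\phi(\mathcal S)/\varepsilon^2$, the list contains a set $\mathcal T$ such that*
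$$\mu(\mathcal T\triangle\mathcal S)\le O(\varepsilon)\mu(\mathcal S),\qquad w(\mathcal T,\bar{\mathcal T})\le(1+O(\varepsilon))\,w(\mathcal S,\bar{\mathcal S}).$$

Subspace enumeration [3, 17] and Lasserre rounding [13] give guarantees of this kind when the $(r+1)$-st eigenvalue of the *whole graph* is large. By interlacing, $\theta_{r+1}(\mathcal S)$ is at least that eigenvalue, so our hypothesis is weaker. It can hold with constant $r$ while the graph has $\Omega(n)$ eigenvalues below the same threshold. The price relative to [3] is a running time of $n^{O(r)}$ instead of $2^{O(r)}\mathrm{poly}(n)$.

## 4 Examples

In this section, we give two graphs on which the rates must be tuned. In both, $\mu$ is uniform and $\phi(\mathcal S)/\theta_2(\mathcal S)=O(\delta)$. Theorem 3.3 therefore retrieves $\mathcal S$ to relative error $O(\delta)$ from $\lceil1/\delta\rceil$ seeds.

The first example concerns the two regularizers compared in [24]. They give the same family of walks on a regular graph.

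**Proposition 4.1.** *For every $\delta\in(0,1)$ there are $c>0$ and arbitrarily large regular weighted graphs containing such a set $\mathcal S$, with $|\mathcal S|\le\delta n$, for which the following holds. Take any $q\le c|\mathcal S|$ seeds in $\mathcal S$ and any $\alpha>0$. The averaged absorption probabilities for $\alpha I$ or $\alpha D$ rank all but $\delta|\mathcal S|$ vertices of $\mathcal S$ below every vertex outside $\mathcal S$.*

The second example shows that no low-pass filter attains the squared-error bound without a wall.

**Proposition 4.2.** *For every $\delta\in(0,1)$ and $k\ge2$ there is a graph containing such a set $\mathcal S$, with $|\mathcal S|=k$, for which the following holds. For every non-increasing function $p$ and any $q\le\delta^2k/4$ seeds in $\mathcal S$,*
$$\Big\|p(L)\,\frac kq\sum_j\chi_{\{s_j\}}-\chi_{\mathcal S}\Big\|_\mu^2\ge\frac{\mu(\mathcal S)}8 .$$

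In both cases, balancing reduces the number of seeds from linear in $|\mathcal S|$ to a constant.

## 5 Conclusions

We have shown that the absorption rates of a PARW can be set without seeing any label so that its slow modes learn every cluster at the minimax rate of a learner who knows that cluster. The optimality is for squared loss and quadratic smoothness, with label noise allowed. The upper bound also covers noiseless labelings, but it need not be optimal for that smaller class. The kernel may have negative entries, and we have not analyzed a data-driven choice of $\tau$, optimized the constants, or run experiments.

## Appendix

**Proof of Lemma 3.2.** Expanding both sides edge by edge gives the localization identity (a discrete form of the IMS formula [8])
$$\sum_i\psi_i^2(LK)_{ii}=\mathrm{tr}(L\Psi K\Psi)-\sum_{\{i,j\}}w_{ij}(\psi_i-\psi_j)^2K_{ij}.$$
The last sum is at most $\mathcal E(\psi)$, since $K_{ij}\le1$. Balance also gives $\lambda_iK_{ii}\ge\lambda_i/2$. Multiply (3) by $\psi_i^2$ and sum over $i$. $\square$

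**Proof of Theorem 3.1(a).** Write $\Gamma=\Gamma(\psi,B)$ and
$$t=\sum_i\mu_i\psi_i^2K_{ii},\qquad h=\mathrm{tr}(L\Psi K\Psi),\qquad a=\psi^\top\Lambda\psi .$$
These are non-negative. Both $\frac1N\mathbf 1\mathbf 1^\top$ and $\frac B{B+h}K$ are feasible in (5). For the first we use $\mathcal E(\psi)\le B$, and for the second we use $0\preceq X\preceq I$ and balance. Hence
$$\|\psi\|_\mu^2/N\le\Gamma,\qquad t\le\Gamma(1+h/B). \tag{8}$$
By Lemma 3.2, (8) and $\tau\Gamma\le B/4$,
$$\frac a2+h\le B+2\tau\Gamma\left(1+\frac hB\right)+\tau\Gamma\le\frac74B+\frac h2 .$$
Therefore
$$a+h\le\tfrac72B. \tag{9}$$

*Bias.* We have $\mathbb E\hat f=NKMf=M^{-1/2}XM^{1/2}f$. For all $x\ge0$,
$$(1-F(x))^2\le x+e^{-b}.$$
Indeed, the left side is at most $e^{-3b/2}$ on $[0,\frac14]$, at most $\frac14$ on $[\frac14,1]$, and at most $1$ beyond. Since $|f_i|\le\psi_i$ and $e^{-b}\le1/N$,
$$\|\mathbb E\hat f-f\|_\mu^2=\|(I-X)M^{1/2}f\|_2^2\le\frac{f^\top(L+\Lambda)f}\tau+\frac{\|f\|_\mu^2}N\le\frac{B+a}\tau+\Gamma .$$

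*Variance.* The terms of (2) are independent, and $NKMK\preceq K$ because $X^2\preceq X$. So
$$\mathbb E\|\hat f-\mathbb E\hat f\|_\mu^2\le N\sum_s\mu_s\psi_s^2(KMK)_{ss}\le t\le\Gamma+\frac h\tau . \tag{10}$$

Adding the two bounds and using (9) gives (6). $\square$

**Proof of Theorem 3.1(b).** We construct a prior from a maximizer $C$ of (5), and then apply the van Trees argument [11] at each vertex.

*The prior.* Write $C_{ij}=\langle x_i,x_j\rangle$ with $x_i\in\mathbb R^n$. The constraints in (5) give
$$\|x_i\|\le1,\qquad N\sum_i\mu_ix_ix_i^\top\preceq I. \tag{11}$$
Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Put $g_i=\langle x_i,\xi\rangle$, and let $\bar g_i$ be $g_i$ clipped to $[-1,1]$. Set $\kappa=10^{-1/2}$. Given $\xi$, the label at $i$ is $\sigma\psi_i$, where the sign $\sigma\in\{\pm1\}$ has mean $\kappa\bar g_i$. Thus $f_i=\kappa\psi_i\bar g_i$.

Let $\nu(\xi)=(\mathcal E(\Psi g)/B)^{1/2}$. Its square is a positive semidefinite quadratic form of trace $\mathrm{tr}(L\Psi C\Psi)/B\le1$. Hence $\nu$ is 1-Lipschitz, and $\mathbb P(\nu\ge2)\le\frac14$.

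The number $\psi_i\bar g_i$ is the median of $-\psi_i$, $\psi_ig_i$ and $\psi_i$. The median is 1-Lipschitz in the maximum norm, so
$$\mathcal E(f)\le\kappa^2\big(\mathcal E(\psi)+\mathcal E(\Psi g)\big)\le\kappa^2(1+\nu^2)B .$$
Put $\omega(\xi)=\min\{1,(3-\nu(\xi))_+\}$. Whenever $\omega>0$, the model lies in $\mathcal M(\psi,B)$.

*The information.* We may reveal the signs to the estimator. The data $z=(s_j,\sigma_j)_{j\le N}$ then range over a finite set, with probabilities $P_\xi(z)>0$ that are Lipschitz in $\xi$. For a unit vector $e$, let $Z=\partial_e\log P_\xi(z)$. By independence and (11), for almost every $\xi$,
$$\mathbb E[Z^2\mid\xi]=N\sum_s\mu_s\frac{\kappa^2(\partial_e\bar g_s)^2}{1-\kappa^2\bar g_s^2}\le\frac{\kappa^2}{1-\kappa^2}\,N\sum_s\mu_s\langle x_s,e\rangle^2\le\frac19 .$$

*The error at a vertex.* Let $\tilde f$ be any estimator. By Jensen's inequality we may assume it is a deterministic function of $z$. Fix $i$ with $x_i\ne0$, and take $e=x_i/\|x_i\|$. Let $\varphi$ be the Gaussian density. The function $(\tilde f_i(z)-f_i(\xi))P_\xi(z)\omega(\xi)^2\varphi(\xi)$ is Lipschitz in $\xi$ with Gaussian decay, so its derivative along $e$ integrates to zero. Summing over $z$ gives
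$$\mathbb E[\omega^2\partial_ef_i]=\mathbb E\Big[\omega(\tilde f_i-f_i)\big(\omega Z+2\partial_e\omega-\omega\langle\xi,e\rangle\big)\Big]. \tag{12}$$

We have $\partial_ef_i=\kappa\psi_i\|x_i\|\mathbf 1[|g_i|<1]$ almost everywhere. Also $\mathbb P(|g_i|<1)\ge0.68$ and $\mathbb P(\omega=1)\ge0.75$. So the left side of (12) is at least $0.43\,\kappa\psi_i\|x_i\|$.

On the right, $|\partial_e\omega|\le\mathbf 1[\nu\ge2]$. The last factor therefore has $L^2$ norm at most $\frac13+1+1=\frac73$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\omega^2(\tilde f_i-f_i)^2]\ge\left(\frac{3\cdot0.43}7\right)^2\kappa^2\psi_i^2C_{ii}\ge\frac{\psi_i^2C_{ii}}{300}.$$
This holds trivially when $x_i=0$. Multiply by $\mu_i$ and sum over $i$. Since $0\le\omega\le1$, the resulting left side is at most the largest risk of $\tilde f$ over $\mathcal M(\psi,B)$. $\square$

**Proof of Theorem 3.3.** Take $\psi=f=\chi_{\mathcal S}$ and $B=w(\mathcal S,\bar{\mathcal S})$. For $C$ feasible in (5), let $Y$ be the principal submatrix of $M^{1/2}CM^{1/2}$ on $\mathcal S$. The objective equals $\mathrm{tr}\,Y$.

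Compute this trace in the eigenbasis belonging to the $\theta_j(\mathcal S)$. The first $r$ diagonal entries are at most $1/N$ each. By the last constraint in (5), the others sum to at most $B/\theta_{r+1}(\mathcal S)$. Hence
$$\Gamma\le\frac rN+\frac B{\theta_{r+1}(\mathcal S)}\le\varepsilon\mu(\mathcal S),\qquad\tau=\frac B{4\varepsilon\mu(\mathcal S)}\le\frac B{4\Gamma}.$$

The proof of Theorem 3.1(a) uses the sampling scheme only through $\mathbb E\hat f=NKMf$ and the first inequality in (10). Both hold here with the real number $N=q/\mu(\mathcal S)$. So (6) bounds the risk by $2\varepsilon\mu(\mathcal S)+18\varepsilon\mu(\mathcal S)$. Finally, every misclassified vertex has squared error at least $\frac14$. $\square$

**Proof of Corollary 3.4.** There are polynomially many possible pairs $(\mu(\mathcal S),\phi(\mathcal S))$. For each, use the parameters of Theorem 3.3 with $q=\lceil r/\varepsilon^2\rceil$ and with $2\varepsilon^2$ in place of $\varepsilon$. Run the algorithm of Theorem 2.2 $O(\log n)$ times and keep all outputs. For every $q$-tuple of vertices, evaluate $\hat f$ to entrywise error $\frac14$ and threshold at $\frac12$. By Theorem 3.3, some resulting set $\mathcal T_0$ has $\mu(\mathcal T_0\triangle\mathcal S)=O(\varepsilon^2)\mu(\mathcal S)$.

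In the manner of [2], improve each candidate by one minimum cut computation. Let $\mathcal T$ minimize
$$w(\mathcal T,\bar{\mathcal T})+\frac{\phi(\mathcal S)}\varepsilon\,\mu(\mathcal T\triangle\mathcal T_0).$$
Comparing with $\mathcal T=\mathcal S$ shows that the minimum is at most $(1+O(\varepsilon))\,w(\mathcal S,\bar{\mathcal S})$. This bounds each of the two terms, and both claims follow. $\square$

The proof of Theorem 2.2 needs two lemmas. The first is a matrix analogue of the bound behind generalized iterative scaling [10].

**Lemma 5.1.** *For every $y\in\mathbb R^n$,*
$$J(v+y)\le J(v)+\sum_i\mu_i\left(y_i+\rho_i\,\frac{e^{-by_i}-1}b\right),$$
*where $\rho$ is evaluated at $v$.*

*Proof.* Let $U=b(I-H)$ and $Y=-b\,\mathrm{diag}(y)$. The Golden–Thompson inequality states that $\mathrm{tr}\,e^{U+Y}\le\mathrm{tr}(e^Ue^Y)$ for symmetric matrices [4]. Apply it to the additive compounds of $U$ and $Y$ on each exterior power of $\mathbb R^n$, and sum over the powers. This gives
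$$\det(I+e^{U+Y})\le\det(I+e^Ue^Y)=\det(I+e^U)\det\big(I+X^{1/2}(e^Y-I)X^{1/2}\big).$$
The last matrix is positive definite, so its log-determinant is at most $\mathrm{tr}(X(e^Y-I))$. Take logarithms and substitute $X_{ii}=\frac34N\mu_i\rho_i$. $\square$

**Lemma 5.2.** *For any wall, $X^{1/2}y$ can be computed to error $\delta\|y\|_2$, with failure probability at most $\delta$, in time $m\cdot\mathrm{poly}(b,\log(n/\delta))$.*

*Proof.* Let $R=(I+H)^{-1}=M^{1/2}QM^{-1/2}$, whose spectrum lies in $(0,1]$. Then $X^{1/2}=p(R)$ for $p(x)=(1+e^{b(1/x-2)})^{-1/2}$.

For $x\in(0,1]$ and complex $z$ with $|z-x|\le x^2/(4b)$, we have $|b/z-b/x|\le\frac13$. So $e^{b(1/z-2)}$ has positive real part. Hence $p$ is analytic on this disk, and $|p(z)|\le4e^{-1/(2x)}$ there. Cauchy's estimate gives, for $j\ge1$,
$$|p^{(j)}(x)|\le4\,j!\,(4b/x^2)^je^{-1/(2x)}\le(c_1bj^3)^j$$
with $c_1$ absolute. In particular $p$ extends smoothly to $[0,1]$.

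By Jackson's theorem [7], polynomials of degree $d\ge2j$ approximate $p$ on $[0,1]$ to error $(c_2/d)^j\sup|p^{(j)}|$, with $c_2$ absolute. So degree $O(b\log^3(2/\delta))$ gives error $\delta$. Chebyshev interpolation finds such a polynomial, losing only a factor $O(\log d)$ in the error. We evaluate it by the three-term recurrence, which amplifies errors by $\mathrm{poly}(d)$.

Each multiplication by $R$ is a linear system in the diagonally dominant matrix $L+\Lambda+\tau M$. The solver of [23] attains relative error $\delta'$ in the energy norm, with failure probability at most $\delta'$, in time $m\cdot\mathrm{polylog}(n/\delta')$. Since $I+H\succeq I$, this gives $Ry$ to Euclidean error $\delta'\|y\|_2$. Take $\delta'=\delta/\mathrm{poly}(d)$. $\square$

**Proof of Theorem 2.2.** The statement about $Ky$ follows by applying Lemma 5.2 twice. For the wall, set
$$P=\lceil\log_2(48n^2/\mu_{\min})\rceil,\qquad\eta=\frac1{32P},\qquad\sigma=\frac1{\lceil b/\eta\rceil},\qquad T=\frac{12}\sigma .$$

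*The algorithm.* Start from $v=0$. Run $P$ stages, with tolerances $a=0,8\eta,\dots,8(P-1)\eta$. A stage consists of $T$ steps and produces iterates $v^0,\dots,v^T$. In each step, compute estimates with
$$|\hat\rho_i-\rho_i|\le\eta\max\{1,\rho_i\}\quad\text{for all }i. \tag{13}$$
Then update all coordinates simultaneously:

- raise $v_i$ by $\sigma$ if $v_i<3$ and $\hat\rho_i>1+a+6\eta$;
- lower $v_i$ by $\sigma$ if $v_i>0$ and $\hat\rho_i<1-a-6\eta$.

The stage outputs a uniformly random one of $v^0,\dots,v^{T-1}$, and the next stage starts from it. All iterates lie in $[0,3]^n$, since $3/\sigma$ is an integer.

For a standard Gaussian vector $\xi$, the entry $(X^{1/2}\xi)_i$ is a centered Gaussian of variance $X_{ii}$. Average its square over $O(\eta^{-2}\log(nPT))$ fresh samples, using Lemma 5.2 with $\delta$ a sufficiently high power of $\eta\mu_{\min}/(nPT)$. This gives (13) in all steps with probability at least $1-1/(2n)$. The running time is as claimed.

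*One stage.* Assume (13), and define
$$G_a(v)=\sum_i\mu_i(u_i(v)-a)_+ .$$
Note that $a+8\eta\le\frac14$. A coordinate that moves does so in the direction of the sign of $\rho_i-1$, and has $u_i\ge a+4\eta$. Every coordinate with $u_i>a+8\eta$ moves.

Since $b\sigma\le\eta$, the term of a moving coordinate in Lemma 5.1 is at most
$$-\sigma\mu_i\big((1-\eta)u_i-\eta\big)\le-\sigma\mu_i\Big(a+\frac{u_i-a}2\Big).$$
The last inequality is equivalent to $(\frac12-\eta)(u_i-a)\ge\eta(1+a)$, which holds because $u_i-a\ge4\eta$. Summing over the stage gives
$$J(v^0)-J(v^T)\ge a\sum_i\mu_i|v_i^T-v_i^0|+\frac\sigma2\sum_{t<T}G_{a+8\eta}(v^t).$$
In the other direction, convexity and $v^T\in[0,3]^n$ give
$$J(v^0)-J(v^T)\le\sum_i\mu_iu_i(v^0)|v_i^T-v_i^0|\le a\sum_i\mu_i|v_i^T-v_i^0|+3G_a(v^0).$$
The terms with the factor $a$ cancel, and we obtain
$$\frac1T\sum_{t<T}G_{a+8\eta}(v^t)\le\frac6{\sigma T}\,G_a(v^0)=\frac12G_a(v^0).$$

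*All stages.* Count $G$ as zero once (13) has failed. Then each stage halves its expectation. Initially $G_0\le\sum_i\mu_i\rho_i\le2n$, so the final output satisfies
$$\mathbb E\,G_{1/4}\le2^{-P}\cdot2n\le\frac{\mu_{\min}}{24n}.$$
By Markov's inequality, with probability at least $1-1/n$ all estimates are accurate and $G_{1/4}<\mu_{\min}/12$. In that case every $u_i\le\frac13$, and the wall is balanced by the proof of Theorem 2.1. $\square$

**Proof of Proposition 4.1.** Let $\mathcal S$ be a 3-regular expander on $k$ vertices, with edge weights $\frac13$ and Laplacian $L_0$. Let $\ell=\lceil1/\delta\rceil$. Add $\ell k$ outside vertices, and join each to every vertex of $\mathcal S$ with weight $\delta/(\ell k)$. Put a uniform clique on the outside vertices so that all degrees equal $1+\delta$. If $\gamma$ is the spectral gap of $L_0$, then $\phi/\theta_2=\delta/(\delta+\gamma)=O(\delta)$.

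Let $\mathbf s$ be the empirical distribution of the seeds, and let $\mathbf a=\alpha(\alpha I+L)^{-1}\mathbf s$. By symmetry $\mathbf a$ takes a single value $a_0$ outside $\mathcal S$. Solving the equations gives
$$a_0=\frac\delta{k(\ell(\alpha+\delta)+\delta)},\qquad\mathbf a|_{\mathcal S}=\frac{\alpha g+\delta a_0\mathbf 1}{\alpha+\delta},$$
where $g=(\alpha+\delta)((\alpha+\delta)I+L_0)^{-1}\mathbf s$. Thus $\mathbf a(i)\ge a_0$ if and only if $g_i\ge a_0$.

The vector $g$ is the law of the endpoint of a walk on the expander that takes each further step with probability $1/(1+\alpha+\delta)$. Its mass at expander distance more than $t$ from the seeds is at most $(1+\alpha+\delta)^{-t-1}$. Also $1/a_0\le k(\ell+1)(\alpha+\delta)/\delta$. So the number of vertices with $g_i\ge a_0$ is at most
$$q\,3^{t+1}+k\,\frac{\ell+1}\delta(1+\delta)^{-t}.$$
Choose $t$ and then $c$, depending only on $\delta$, so that each term is at most $\delta k/2$. $\square$

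**Proof of Proposition 4.2.** Let $\mathcal S$ be a clique with edge weights $1/k$. Attach to each of its vertices a private pendant vertex by an edge of weight $\delta$. Then $\phi/\theta_2=\delta/(1+\delta)$. We work in the Euclidean norm, where the claim is that the squared error is at least $k/8$.

Write $\frac kq\sum_j\chi_{\{s_j\}}=\chi_{\mathcal S}+z$. The vector $z$ is supported on $\mathcal S$, sums to zero, and satisfies $\|z\|_2^2\ge k^2/q-k\ge3k/\delta^2$.

The vector $\chi_{\mathcal S}-\chi_{\bar{\mathcal S}}$ is an eigenvector of $L$ with eigenvalue $2\delta$. It is orthogonal to $z$ and carries half the squared norm of $\chi_{\mathcal S}$. If $p(2\delta)\le\frac12$, the squared error in this direction is at least $k/8$.

Otherwise, let $z'$ be the copy of $z$ on the pendant vertices. The span of $z$ and $z'$ is orthogonal to $\chi_{\mathcal S}$, and $L$ acts on it as
$$\begin{pmatrix}1+\delta&-\delta\\-\delta&\delta\end{pmatrix}.$$
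The smaller eigenvalue $\theta$ lies in $[0,\delta]$, so $p(\theta)\ge\frac12$. Its unit eigenvector $(x,y)$ has $x/y=\delta/(1+\delta-\theta)\ge\delta/2$, so $x^2\ge\delta^2/5$. The squared error in this direction is at least $\frac14\cdot\frac{\delta^2}5\|z\|_2^2\ge\frac{3k}{20}>\frac k8$. $\square$
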